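\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The optimal complexity of SQP-type methods with least constraint violation for nonlinear semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SQP-type methods see second derivatives only through the Hessian of a Lagrangian. We determine what this information is worth for nonlinear semidefinite programs that may be infeasible and need not satisfy any constraint qualification. Let the violation of the equality constraints be measured in the $\ell_p$-norm, and that of the semidefinite constraint by the largest eigenvalue. Up to a logarithmic factor, the optimal deterministic complexity of finding an $\e$-Fritz-John point with least constraint violation in high dimension is $\e^{-(3p-1)/(2p-1)}$ for $1\le p\le2$. It is $\e^{-5/3}$ for $p\ge2$ and for problems without equality constraints. The upper bounds are attained by a method that solves one convex subproblem per iteration and needs no Lipschitz constants. The lower bounds hold for every deterministic method, regardless of its computational cost.
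\end{abstract}

\section{Introduction}\label{sect1}

We study the nonlinear semidefinite programming (NSDP) problem
\begin{equation}\label{nsdp}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\preceq0,
\end{equation}
where $f:\R^n\to\R$, $h:\R^n\to\R^l$ and $G:\R^n\to\Sy^m$ have bounded and Lipschitz continuous second derivatives, and $\Sy^m$ is the space of symmetric matrices of order $m$. We assume neither feasibility nor a constraint qualification. For $1\le p<\infty$, the constraint violation is
\[
v(x):=\|h(x)\|_p+[\lambda_1(G(x))]_+,
\]
where $\lambda_1$ is the largest eigenvalue and $[t]_+:=\max\{t,0\}$. It is the size of the smallest shift $(a,t)$, $t\ge0$, that makes $x$ feasible for
\begin{equation}\label{shifted}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad h(x)=a,\quad G(x)\preceq tI_m.
\end{equation}

For nonlinear programs, sequential quadratic programming (SQP) methods with fast local convergence to regular infeasible stationary points were given in \cite{BCN,BCW}, and optimization with least constraint violation was formulated in \cite{DZ}. Fu and Chen \cite{FC} treated NSDP with $p=1$. Their two-phase SQP-type method seeks a Fritz-John (FJ) point of \eqref{shifted} that is either feasible for \eqref{nsdp} or stationary for $v$. They note on an example that shifts in different norms lead to different infeasible stationary points. They close by asking how second-order information could accelerate the convergence to such points. We answer this question in the worst-case sense, and the answer depends on the norm of the shift.

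The closest earlier results are the following. First-order steps of the kind used in \cite{FC} find an $\e$-stationary point of $v$ in $O(\e^{-2})$ evaluations \cite{CGT11}. Deterministic first-order methods need $\Omega(\e^{-12/7})$ evaluations already for one scalar constraint \cite{CDHS2}. If the Hessians of \emph{all} entries of $h$ and $G$ are available, then $O(\e^{-3/2})$ evaluations suffice, with nonconvex subproblems \cite{CGT20}, and this order is optimal \cite{CDHS1}. SQP and interior point methods, however, evaluate one Lagrangian Hessian per iteration. With that information, Hinder and Ye \cite{HY} obtained $O(\e^{-7/4})$ iterations for FJ points of nonlinear programs. Iteration bounds for an interior point method for NSDP appear in \cite{AOT}. A recent $\Omega(\e^{-2})$ bound \cite{Proj} concerns a different model, in which the feasible set is accessed through projections.

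Put
\begin{equation}\label{kappa}
\theta:=\min\Big\{1-\frac1p,\frac12\Big\},\qquad
\kappa:=\frac{2+\theta}{1+\theta}=
\begin{cases}\dfrac{3p-1}{2p-1},&1\le p\le2,\\[2mm] 5/3,&p\ge2,\end{cases}
\end{equation}
and take $p=2$ when $l=0$. Our main results are as follows.
\begin{itemize}
\item Upper bound: a method with convex subproblems finds an $\e$-FJ point with least constraint violation in $O\big((p+\log(m+2))^{1/3}\e^{-\kappa}\big)$ iterations (Theorem \ref{thmFJ}). The bound does not depend on $n$, on $l$, or on the size of the constraint Jacobian.
\item Lower bound: every deterministic method that uses function values, first derivatives and Lagrangian Hessians needs $\Omega(\e^{-\kappa})$ evaluations on some problem of dimensions polynomial in $1/\e$ (Theorem \ref{thmLB}). The bound $\Omega(\e^{-5/3})$ persists for feasible problems that satisfy Robinson's constraint qualification everywhere (Theorem \ref{thmFeas}).
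\end{itemize}
Since $3/2<5/3<12/7$, for a semidefinite constraint the Lagrangian Hessian is strictly more useful than first derivatives alone, and strictly less useful than all second derivatives. For the $\ell_1$ measure of \cite{FC} with many equality constraints, it gives no improvement over $\e^{-2}$.

We use several known devices. The smoothing is Nesterov's \cite{Nes}, and the moving target for $f$ is from \cite{CGT14}. Our subproblem minimizes a linearized residual, as the LP-Newton method does \cite{FFH}. Using a residual as a search direction is familiar from MINRES \cite{LR}. The lower bound uses a resisting oracle \cite{NY}, chains of hidden directions \cite{CDHS1}, and a smooth indicator of progress in the style of \cite{Arj}. The role of $\ell_p$ geometry in convex complexity is studied in \cite{GN}. The new ingredients are Lemma \ref{lemLarge}, which converts the failure of a convex subproblem into a large decrease, and a chain of quadratic constraints that no choice of multipliers can balance.

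Section \ref{sect2} contains preliminaries, and Section \ref{sect3} describes the algorithm. Its well-definedness and global convergence are proved in Sections \ref{sect4} and \ref{sect5}. Section \ref{sect6} constructs the worst-case problems, and Section \ref{sect7} concludes.

\section{Preliminaries}\label{sect2}

Write $c:=(h,G)$ and $y:=(\mu,Y)$, and let $q$ be the exponent conjugate to $p$. On vectors, $\|\cdot\|$ is the Euclidean norm. On $\R^l\times\Sy^m$ we use the pairing $\langle y,(a,A)\rangle:=\mu^Ta+\tr(YA)$ and the dual norms
\[
\|(a,A)\|:=\|a\|_p+\|A\|_{\rm op},\qquad \|y\|_*:=\max\{\|\mu\|_q,\|Y\|_{\rm tr}\},
\]
built from the spectral norm and the trace norm. Then $v=\omega\circ c$, where
\[
\omega(z):=\max_{y\in\Y}\langle y,z\rangle,\qquad
\Y:=\{(\mu,Y):\|\mu\|_q\le1,\ Y\succeq0,\ \tr Y\le1\}.
\]
For $\rho\in[0,1]$, define the FJ function, the penalty function and the complementarity gap by
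\[
F(x,\rho,y):=\rho f(x)+\langle y,c(x)\rangle,\quad
P^\rho:=\rho f+v,\quad
\gamma(x,y):=v(x)-\langle y,c(x)\rangle .
\]
For $y\in\Y$ and $t=[\lambda_1(G(x))]_+$, the gap is a sum of three nonnegative terms:
\begin{equation}\label{gap}
\gamma(x,y)=\big(\|h(x)\|_p-\mu^Th(x)\big)+(1-\tr Y)t+\langle Y,tI_m-G(x)\rangle .
\end{equation}

\begin{Definition}\label{defStat}
A pair $(x,y)\in\R^n\times\Y$ is $(\e,\delta)$-stationary for $P^\rho$ if $\|\nabla_xF(x,\rho,y)\|\le\e$ and $\gamma(x,y)\le\delta$.
\end{Definition}

For $p=1$ and $\rho=\e=\delta=0$, this is the optimality system for $v$ in \cite{FC}. By the minimax theorem, $\min_{y\in\Y}\{\|\nabla_xF\|+\gamma\}$ is the largest decrease of the linearization of $P^\rho$ over the unit ball. This is the criticality measure of \cite{CGT11}. The next definition is the approximate form of the goal pursued in \cite{FC}. As there, ``least'' refers to first-order stationarity of $v$.

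\begin{Definition}\label{defFJ}
A triple $(x,\rho,y)$ with $\rho\ge0$ and $y\in\Y$ is an $\e$-FJ point with least constraint violation if
\[
\tfrac12\le\max\{\|\mu\|_q,\rho+\tr Y\}\le1,\quad
\|\nabla_xF(x,\rho,y)\|\le\e,\quad
\langle Y,[\lambda_1(G(x))]_+I_m-G(x)\rangle\le\e,
\]
and either (a) $v(x)\le4\e$, or (b) $\rho=0$ and $(x,y)$ is $(\e,\e)$-stationary for $v$.
\end{Definition}

One \emph{evaluation} takes any $(x,y)\in\R^n\times\R^l\times\Sy^m$. It returns the values and all first derivatives of $f,h,G$ at $x$, together with $\nabla^2f(x)$ and $\nabla^2_{xx}\langle y,c(x)\rangle$. A \emph{deterministic method} chooses each query, and its output (point and multipliers), as an arbitrary function of the dimensions, the tolerances, the starting point and the previous answers.

We smooth $\omega$ with the regularizer $R(y):=R_1(\mu)+R_2(Y)$, where
\[
R_1(\mu):=\begin{cases}\|\mu\|^2/l,&p=1,\\ \|\mu\|_q^q,&1<p\le2,\\ (p-1)\|\mu\|_q^2,&p>2,\end{cases}
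\qquad R_2(Y):=\tr(\bar Y\log\bar Y)+\log(m+1),
\]
and $\bar Y:=\diag(Y,1-\tr Y)$. On $\Y$, the function $R$ is strictly convex and $0\le R\le\nu:=p+\log(m+1)$. For $\sigma>0$ and $y\in\Y$, put
\[
\omega_\sigma(z):=\max_{y'\in\Y}\{\langle y',z\rangle-\sigma R(y')\},\qquad
B(z,y):=\omega_\sigma(z)-\langle y,z\rangle+\sigma R(y)\ge0 .
\]
The function $\omega_\sigma$ is convex and continuously differentiable. Its gradient $y_\sigma(z)$ is the unique maximizer, and
\begin{equation}\label{sandwich}
\omega-\sigma\nu\le\omega_\sigma\le\omega .
\end{equation}

\begin{Lemma}\label{lemSmooth}
For all $z$ and all $y'\in\Y$, with the convention $0^0=1$,
\begin{equation}\label{modulus}
\|y'-y_\sigma(z)\|_*\le2\big(B(z,y')/\sigma\big)^\theta .
\end{equation}
If $E>0$, $s=2(E/\sigma)^\theta$ and $s\|z'\|\le E$, then
\begin{equation}\label{upper}
\omega_\sigma(z+z')\le\omega_\sigma(z)+\langle y_\sigma(z),z'\rangle+s\|z'\|.
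\end{equation}
\end{Lemma}

\begin{proof}
Write $B=B(z,y')$ and $(\mu,Y)=y_\sigma(z)$. The diameter of $\Y$ is at most $2$, so in \eqref{modulus} we may assume $p>1$ and $B\le\sigma$. The maximization separates in $\mu$ and $Y$, so $B=B_1+B_2$ with $B_1,B_2\ge0$.

Optimality of $\mu$ gives $B_1/\sigma\ge R_1(\mu')-R_1(\mu)-\nabla R_1(\mu)^T(\mu'-\mu)$. For $p\le2$, this is at least $2^{1-q}\|\mu'-\mu\|_q^q$, by convexity and Clarkson's inequality $|\frac{a+b}2|^q+|\frac{a-b}2|^q\le\frac12(|a|^q+|b|^q)$. For $p>2$, it is at least $\|\mu'-\mu\|_q^2$, because $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ \cite{BCL}. The number $B_2/\sigma$ is the relative entropy $\tr\bar Y'(\log\bar Y'-\log\bar Y)$. It is at least $\frac12\|\bar Y'-\bar Y\|_{\rm tr}^2$ by the quantum Pinsker inequality \cite{Wat}. Since $\theta\le\frac12$, these bounds give \eqref{modulus}.

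Now take $y'=y_\sigma(z+z')$. Then $\omega_\sigma(z+z')=\omega_\sigma(z)-B+\langle y',z'\rangle$. By \eqref{modulus},
\[
\langle y'-y_\sigma(z),z'\rangle\le s(1+B/E)\|z'\|\le s\|z'\|+B,
\]
which proves \eqref{upper}.
\end{proof}

\section{Description of algorithm}\label{sect3}

We first describe a method for finding an $(\e,\delta)$-stationary pair of $P^\rho$. It uses the merit function
\[
\Phi:=\rho f+\omega_\sigma\circ c,\qquad\sigma:=\delta/(4\nu).
\]
At an iterate $x_k$ with radius $r_k$, write $c_k:=c(x_k)$ and put
\[
y_k:=y_\sigma(c_k),\quad H_k:=\nabla^2_{xx}F(x_k,\rho,y_k),\quad E_k:=\e r_k/2,\quad s_k:=2(E_k/\sigma)^\theta .
\]
As in \cite{FC}, the linearized decrease of $P^\rho$ is
\[
\Delta l_k^\rho(d):=\omega(c_k)-\omega(c_k+Dc(x_k)d)-\rho\nabla f(x_k)^Td .
\]
The subproblem tries to reach a stationary pair in a single primal-dual step:
\begin{equation}\label{sub}
\begin{array}{cl}
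\displaystyle\min_{d,y}&\|e_k(d,y)\|,\qquad e_k(d,y):=\nabla_xF(x_k,\rho,y)+H_kd,\\[1mm]
\text{s.t.}&\|d\|\le r_k,\quad \Delta l_k^\rho(d)\ge-\delta/4,\\[1mm]
&y\in\Y,\quad\|y-y_k\|_*\le s_k,\quad\gamma(x_k,y)\le\delta/4+E_k .
\end{array}
\end{equation}
This problem is convex even when $H_k$ is indefinite. For $p\in\{1,2\}$ it can be written as a linear semidefinite program. It need not be solved exactly. We accept any feasible $(d_k,\hat y_k)$ whose residual $e_k:=e_k(d_k,\hat y_k)$ satisfies
\begin{equation}\label{inexact}
\|e_k\|\le\e/2\qquad\text{or}\qquad e_k^Te_k(d,y)\ge\tfrac12\|e_k\|^2\ \text{ for all feasible }(d,y).
\end{equation}

If $\|e_k\|>\e/2$, we discard $d_k$ and move along $w_k:=-e_k/\|e_k\|$. Put
\[
y_k(\alpha):=y_\sigma(c_k+\alpha Dc(x_k)w_k),\qquad b_k(\alpha):=B(c_k,y_k(\alpha)).
\]
The step size requires no new evaluation:
\begin{equation}\label{step}
\alpha_k=r_k\ \text{ if }b_k(r_k)\le E_k;\qquad\text{otherwise }\alpha_k\in(0,r_k)\text{ with }E_k/2\le b_k(\alpha_k)\le E_k .
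\end{equation}

\begin{algorithm}[H]
\caption{Sequential convex subproblems with one Lagrangian Hessian}\label{alg}
\begin{algorithmic}
\State {\bf Initialization:} Choose $x_0$, $\rho\in[0,1]$ and $\e,\delta>0$. Set $r_0=1$.
\For{$k=0,1,2,\dots$}
\State Compute a feasible pair $(d_k,\hat y_k)$ of \eqref{sub} that satisfies \eqref{inexact}.
\State Set $(x_{k+1},r_{k+1})=(x_k,r_k/2)$.
\If{$\|e_k\|\le\e/2$}
\If{$(x_k+d_k,\hat y_k)$ is $(\e,\delta)$-stationary and $P^\rho(x_k+d_k)\le P^\rho(x_0)+\delta$}
\State {\bf Return} $(x_k+d_k,\hat y_k)$.
\EndIf
\Else
\State Compute $\alpha_k$ by \eqref{step}.
\If{$\Phi(x_k+\alpha_kw_k)\le\Phi(x_k)-\e r_k/8$}
\State Reset $(x_{k+1},r_{k+1})=(x_k+\alpha_kw_k,r_k)$ and call the iteration successful.
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

After an initial evaluation at $x_0$, each iteration uses at most two evaluations.

The \emph{two-phase method} for \eqref{nsdp} calls Algorithm \ref{alg} with $\rho=0$ and $\delta=\e$. For a target $\tau$, let $v_\tau$ be the violation of the constraints $h=0$ and $\diag(f-\tau,G)\preceq0$.
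\begin{itemize}
\item Phase I. If $v(x_0)<2\e$, set $x^{I}=x_0$. Otherwise apply Algorithm \ref{alg} to $v$, call the resulting point $x^I$, and stop if $v(x^I)\ge2\e$.
\item Phase II. Set $x=x^I$ and $\tau=f(x^I)$. Decrease $\tau$ by $\e$, apply Algorithm \ref{alg} to $v_\tau$ from $x$, and replace $x$ by the resulting point. Stop if $v_\tau(x)\ge2\e$. Otherwise decrease $\tau$ again and repeat.
\end{itemize}
In Phase II, the multipliers $\rho$ and $Y$ are the diagonal blocks of the returned matrix multiplier.

\section{Well-definedness}\label{sect4}

We norm the values of $(f,c)$ by $|f|+\|c\|$ and use the induced norms for derivatives.

\medskip
\noindent{\bf Assumption A}\\
(A1) The map $(f,c)$ is twice continuously differentiable, and its second derivative has norm at most $L_1>0$ on $\R^n$.\\
(A2) This second derivative is Lipschitz continuous with constant $L_2>0$.
\medskip

In this section, Assumption A holds and $\e^2\le L_1\delta$. Define $\bar r\le1$ by
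\begin{equation}\label{rbar}
\frac1{\e\bar r}:=\max\Big\{\frac1\e,\ \frac{2\sqrt{L_2}}{\e^{3/2}},\ \Big(\frac{32L_1(2\nu)^\theta}{\e^2\delta^\theta}\Big)^{1/(1+\theta)}\Big\}.
\end{equation}
If $r_k\le\bar r$, then
\begin{equation}\label{small}
L_1s_kr_k\le\e/16,\qquad L_2r_k^2\le\e/4,\qquad \e r_k\le\delta/10,\qquad L_1r_k^2\le\delta/100 .
\end{equation}
The first two bounds follow directly from \eqref{rbar}. For the other two, put $\vartheta:=\e^2/(L_1\delta)\le1$. Then $\e r_k/\delta\le(\vartheta/32)^{2/3}$ and $L_1r_k^2/\delta=(\e r_k/\delta)^2/\vartheta$.

The first lemma shows that every step can be carried out.

\begin{Lemma}\label{lemSub}
(a) If $y\in\Y$ and $B(c_k,y)\le E_k$, then $(0,y)$ is feasible for \eqref{sub}.

(b) Problem \eqref{sub} has a solution, and every solution satisfies \eqref{inexact}.

(c) Bisection finds a step size satisfying \eqref{step} in finitely many trials.
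\end{Lemma}

\begin{proof}
(a) By \eqref{modulus}, $\|y-y_k\|_*\le s_k$. By \eqref{sandwich},
\[
\gamma(x_k,y)=\omega(c_k)-\omega_\sigma(c_k)+B(c_k,y)-\sigma R(y)\le\delta/4+E_k .
\]

(b) The feasible set is convex and compact, and it contains $(0,y_k)$. The attainable residuals therefore form a nonempty compact convex set. Its element $e_k$ of least norm satisfies $e_k^Te_k(d,y)\ge\|e_k\|^2$.

(c) The function $b_k$ is continuous and $b_k(0)=0$.
\end{proof}

A small residual leads to termination.

\begin{Lemma}\label{lemSmall}
If $r_k\le\bar r$ and $\|e_k\|\le\e/2$, then Algorithm \ref{alg} returns at iteration $k$.
\end{Lemma}

\begin{proof}
Write $d=d_k$ and $y=\hat y_k$. The matrix $\nabla^2_{xx}F(x_k,\rho,y)$ differs from $H_k$ by at most $L_1s_k$ in norm. Hence
\[
\|\nabla_xF(x_k+d,\rho,y)\|\le\|e_k\|+L_1s_kr_k+L_2r_k^2/2\le\e .
\]
Linearizing $c$ changes the gap by at most $L_1r_k^2$. Using $\nabla_xF(x_k,\rho,y)=e_k-H_kd$ and \eqref{small}, we get
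\begin{align*}
\gamma(x_k+d,y)&\le\gamma(x_k,y)-\Delta l_k^\rho(d)-d^T\nabla_xF(x_k,\rho,y)+L_1r_k^2\\
&\le\delta/2+\e r_k+2L_1r_k^2\le\delta .
\end{align*}
Finally, $\Phi(x_k)\le\Phi(x_0)$ and \eqref{sandwich} give $P^\rho(x_k)\le P^\rho(x_0)+\delta/4$. Therefore
\[
P^\rho(x_k+d)\le P^\rho(x_k)+\delta/4+L_1r_k^2/2\le P^\rho(x_0)+\delta.\qedhere
\]
\end{proof}

A large residual gives a decrease of order $\e r_k$, even when the step is much shorter than $r_k$.

\begin{Lemma}\label{lemLarge}
If $r_k\le\bar r$ and $\|e_k\|>\e/2$, then iteration $k$ is successful.
\end{Lemma}

\begin{proof}
Write $w=w_k$ and $\alpha=\alpha_k$. By \eqref{inexact},
\begin{equation}\label{sep}
w^T\big(\nabla_xF(x_k,\rho,y)+H_kd\big)\le-\e/4\quad\text{for all feasible }(d,y).
\end{equation}
The convex function $\phi(t):=t\rho\nabla f(x_k)^Tw+\omega_\sigma(c_k+tDc(x_k)w)$ satisfies
\[
\phi'(t)=w^T\nabla_xF(x_k,\rho,y_k(t)),\qquad b_k(t)=\phi(0)-\phi(t)+t\phi'(t).
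\]
By \eqref{step} and Lemma \ref{lemSub}(a), the pair $(0,y_k(\alpha))$ is feasible. Thus \eqref{sep} gives $\phi'(\alpha)<0$, and $\phi$ decreases on $[0,\alpha]$. By \eqref{sandwich},
\[
-\Delta l_k^\rho(\alpha w/2)\le\phi(\alpha/2)-\phi(0)+\sigma\nu\le\delta/4 .
\]
The constraints of \eqref{sub} do not couple $d$ and $y$. So the half step $\alpha w/2$ is feasible together with the multiplier $y_k(\alpha)$ of the full step. For this pair, \eqref{sep} yields
\begin{equation}\label{model}
\phi(\alpha)-\phi(0)+\frac{\alpha^2}2w^TH_kw
=\alpha\Big(\phi'(\alpha)+\frac\alpha2w^TH_kw\Big)-b_k(\alpha)\le-\frac{\e\alpha}4-b_k(\alpha).
\end{equation}

Put $z':=c(x_k+\alpha w)-c_k-\alpha Dc(x_k)w$. Then $s_k\|z'\|\le s_kL_1\alpha^2/2\le\e\alpha/32\le E_k$. By \eqref{upper} and $\|y_k(\alpha)-y_k\|_*\le s_k$,
\[
\Phi(x_k+\alpha w)\le\rho f(x_k+\alpha w)+\langle y_k,z'\rangle+\omega_\sigma(c_k+\alpha Dc(x_k)w)+\e\alpha/16 .
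\]
Taylor's theorem for $F(\cdot,\rho,y_k)$ bounds the sum of the first two terms on the right by
\[
\rho f(x_k)+\alpha\rho\nabla f(x_k)^Tw+\tfrac12\alpha^2w^TH_kw+L_2\alpha^3/6 .
\]
Since $L_2\alpha^3/6\le\e\alpha/24$, it follows from \eqref{model} that
\[
\Phi(x_k+\alpha w)-\Phi(x_k)\le-\e\alpha/8-b_k(\alpha).
\]
By \eqref{step}, either $\alpha=r_k$ or $b_k(\alpha)\ge\e r_k/4$. In both cases the decrease is at least $\e r_k/8$.
\end{proof}

The radius is therefore halved only when it exceeds $\bar r$, and we obtain the following.

\begin{Theorem}\label{thmWell}
Algorithm \ref{alg} is well defined, and $r_k>\bar r/2$ at every iteration that it performs.
\end{Theorem}

\section{Global convergence}\label{sect5}

We first bound the number of iterations of Algorithm \ref{alg}.

\begin{Theorem}\label{thmUB}
Suppose that Assumption A holds, $\e^2\le L_1\delta$, and $\Delta:=P^\rho(x_0)-\inf P^\rho<\infty$. Then Algorithm \ref{alg} returns an $(\e,\delta)$-stationary pair of $P^\rho$ within
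\[
1+\log_2\frac2{\bar r}+\frac{16(\Delta+\delta)}{\e\bar r}
\]
iterations, where $1/(\e\bar r)$ is given by \eqref{rbar}.
\end{Theorem}

\begin{proof}
By Theorem \ref{thmWell}, at most $\log_2(2/\bar r)$ iterations before the last one are unsuccessful. Each successful iteration decreases $\Phi$ by at least $\e\bar r/16$. By \eqref{sandwich}, the total decrease is at most $\Delta+\delta/4$.
\end{proof}

We now turn to the original problem.

\begin{Theorem}\label{thmFJ}
Suppose that Assumption A holds, $\e\le\min\{L_1,\frac12\}$, and $f\ge f_{\min}$ on $\{v\le1\}$. Then the two-phase method returns an $\e$-FJ point with least constraint violation after at most
\[
C\,\big(1+v(x_0)-\inf v+\Delta_f\big)\,\big(p+\log(m+2)\big)^{1/3}\,\e^{-\kappa}
\]
evaluations and convex subproblems. Here $C$ depends only on $L_1$ and $L_2$. The number $\Delta_f$ is $f(x^I)-f_{\min}$ if Phase II is entered, and $0$ otherwise.
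\end{Theorem}

\begin{proof}
Let $(x,y)$ be $(\e,\e)$-stationary for $v$, with $v(x)\ge2\e$. Then $\langle y,c(x)\rangle\ge v(x)/2>0$. Since $y/\|y\|_*\in\Y$, we also have $\langle y,c(x)\rangle\le\|y\|_*v(x)$. Hence $\|y\|_*\ge\frac12$. In view of \eqref{gap}, a stop in Phase I gives case (b) of Definition \ref{defFJ}.

In Phase II, the constraints defining $v_\tau$, taken with the zero objective, satisfy Assumption A with the same constants. Each call starts with $v_\tau<3\e$ and so ends with $v\le v_\tau<4\e$. At a stop, the argument above applied to $v_\tau$ gives the normalization in Definition \ref{defFJ}. The gradient bound is part of the stopping test. The complementarity bound follows from \eqref{gap} for $v_\tau$, because the shift of $\diag(f-\tau,G)$ is at least that of $G$. Thus case (a) holds.

If a call does not lead to a stop, then $v(x)<1$ and $f_{\min}\le f(x)<\tau+2\e$. So Phase II makes at most $\Delta_f/\e+3$ calls. Each has $\Delta\le3\e$ and takes $O(1/\bar r)$ iterations by Theorem \ref{thmUB}, with $m+1$ in place of $m$. Finally, \eqref{rbar} with $\delta=\e$ gives $1/(\e\bar r)\le C\nu^{1/3}\e^{-\kappa}$.
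\end{proof}

Two remarks place these bounds in context. First, the proofs use only strict convexity of $R$, the bounds $0\le R\le\nu$ with $\nu\ge1$, and \eqref{modulus}. For $p<2$ one may instead take $R_1(\mu)=\|\mu\|^2$, $\theta=\frac12$ and $\nu=l+\log(m+1)$. So the measure of \cite{FC} also admits the bound $O((l+\log(m+2))^{1/3}\e^{-5/3})$. The dependence of $\kappa$ on $p$ is a feature of problems with many equality constraints.

Second, the bound of \cite{CGT20} for all second derivatives is independent of the dimensions in our norms as well. Let $d$ be a global minimizer of
\[
\omega\big(c(x)+Dc(x)d+\tfrac12D^2c(x)[d,d]\big)+\tfrac13L_2\|d\|^3 .
\]
Then $v(x+d)\le v(x)-\frac16L_2\|d\|^3$. With the multiplier of this model, $x+d$ is $(\frac32L_2\|d\|^2,\frac13L_2\|d\|^3)$-stationary. So $O(\e^{-3/2})$ such steps suffice. The next section shows that Lagrangian Hessians cannot achieve this.

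\section{Worst-case test problems}\label{sect6}

The following theorem matches the last term of \eqref{rbar} in both tolerances.

\begin{Theorem}\label{thmLB}
There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le p<\infty$ and $0<\e\le\delta\le c_0$. For every deterministic method there is a problem \eqref{nsdp} with
\[
f=0,\quad x_0=0,\quad L_1=L_2=1,\quad v(0)-\inf v\le1,\quad\inf v>4\e,\quad n,l,m\le\e^{-C_0},
\]
on which the method does not output an $(\e,\delta)$-stationary pair of $v$ within
\[
c_0\,(\e^2\delta^\theta)^{-1/(1+\theta)}
\]
evaluations. For $p\ge2$ one can take $l=0$. In particular, finding an $\e$-FJ point with least constraint violation requires $c_0\e^{-\kappa}$ evaluations.
\end{Theorem}

The difficulty is that approximate complementarity allows a method to use a wide range of multipliers, and all of them must fail. Our basic unit consists of the term $-u^2$ and the constraints $u^2\le w$, $u\ge0$. Suppose that a positive force $J$ acts on $u$, and let $\xi$ be the multiplier of $u^2\le w$. Stationarity gives $2(\xi-1)u\ge J$, so $\xi>1$. Thus a force larger than $1$ acts on $w$, and complementarity was not used.

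We join $T$ such units by quadratic \emph{links}, which pass the force on and are discovered one at a time. Quadratic \emph{anchors} hold the unused units. The last link pushes a \emph{gate} variable, which switches the chain off and the next of $K$ chains on.

Until the proof of Theorem \ref{thmLB}, assume $1\le p\le2$. Let $\Gamma,M\ge1$ be large absolute constants, chosen below. Let $T$ be an integer that is sufficiently large in terms of $\Gamma$ and $M$, and let $K$ be an integer with $1\le K\le T^2$. Put
\[
\eta:=1/100,\qquad\zeta:=T^{-4},\qquad N:=10T^{11}.
\]
The letter $C$ denotes absolute constants that do not depend on $\Gamma$ or $M$.

The variables are $x=(u,w,s,z)$, with $u,w,s\in\R^{KN}$ and $z\in\R^N$. The $KN$ coordinates are split into groups $\mathcal A_1,\dots,\mathcal A_K$ of size $N$. In this section $e_a$ is a coordinate vector. The problem depends on the following \emph{hidden data}, where $1\le j\le K$ and $1\le i\le T$:
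\begin{itemize}
\item indices $a(j,i)\in\mathcal A_j$, and orthonormal vectors $\hat z_1,\dots,\hat z_K\in\R^N$;
\item subspaces $\mathcal U_j\subseteq\R^{\mathcal A_j}$, each written as an orthogonal sum of $T$ lines spanned by unit vectors $\hat u_{j,i}$ and of $T$ subspaces $\mathcal U_{j,i}$;
\item an orthogonal decomposition of $\R^{KN}$ into $KT$ lines spanned by unit vectors $\hat w_{j,i}$ and subspaces $\mathcal W_0,\dots,\mathcal W_{KT}$.
\end{itemize}
The subspaces $\mathcal U_{j,i}$ and $\mathcal W_k$ may be zero. We require
\begin{equation}\label{close}
\|\hat u_{j,i}-e_{a(j,i)}\|\le\zeta,\qquad\|\hat w_{j,i}-e_{a(j,i)}\|\le\zeta .
\end{equation}
Let $P_j$ be the orthogonal projector onto $\mathcal U_j$. The gates are $\tau_j:=\hat z_j^Tz$. We put $t_j:=\tau_j/T$ and $t_0:=2$. The links are the linear functions
\[
\ell_{j,i}x:=\hat w_{j,i}^Tw-\hat u_{j,i+1}^Tu\quad(i<T),\qquad\ell_{j,T}x:=\hat w_{j,T}^Tw-\tau_j .
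\]
The anchors are the orthogonal projections of $u$ onto the $\mathcal U_{j,i}$ and of $w$ onto the $\mathcal W_k$. We denote all $3KT+1$ links and anchors by $\ell_\iota$. Orthogonality gives
\begin{equation}\label{bessel}
\sum_\iota\|\ell_\iota x\|^2\le2\|x\|^2 .
\end{equation}
The hidden data also include, for each $\iota$, a vector $b_\iota\in\R^N$ with $\|b_\iota\|_p=1$.

Fix nondecreasing $C^\infty$ functions $\Psi,\Theta,\psi$ on $\R$ with the following properties:
\begin{itemize}
\item $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$;
\item $\Theta=0$ on $(-\infty,0]$, $\Theta'=1$ on $[1,2]$, and $\Theta=3$ on $[3,\infty)$;
\item $\psi(t)=t$ for $t\le1$, $\psi'\le1$, and $\psi$ is constant on $[2,\infty)$.
\end{itemize}
Let $W(d):=d^3/(1+d)$ for $d\ge0$. It is convex, and $W''(d)=2-2(1+d)^{-3}$. Define
\begin{align*}
\chi_j&:=\Psi\Big(2\Psi(t_{j-1})-2\sum_{j'\ge j}\Psi(t_{j'})\Big),\qquad
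D:=T^2\sum_{j=1}^KW\big({\rm dist}(t_j,[0,3])\big),\\
\varphi(x)&:=T^4+\|u\|^2+D-MT\sum_{j=1}^K\Theta(t_j)-2T^2\sum_{j=1}^K\chi_j\,\psi\Big(\frac{\|P_ju+\hat u_{j,1}\|^2}{T^2}\Big).
\end{align*}
If $\chi_j>0$, then $\Psi(t_{j-1})>\frac12>\sum_{j'\ge j}\Psi(t_{j'})$. So at most one $\chi_j$ is positive at any point. For large $T$, we have $\varphi\ge2T$ everywhere. With $A_a:=u_a^2+s_a-w_a$, the constraint functions are
\begin{equation}\label{inst}
\begin{aligned}
h(x)&:=\Gamma T^\theta\big((A_a)_a,\ (\|\ell_\iota x\|^2b_\iota)_\iota\big),\\
G(x)&:=\diag\big(\varphi,\ (\varphi-T^2u_a)_a,\ (\varphi-T^2s_a)_a\big).
\end{aligned}
\end{equation}
Each $\iota$ has its own block of $N$ components of $h$. Put
\[
V:=\|h\|_p,\quad Z:=T^2\max_a\max\{0,-u_a,-s_a\},\quad\En:=T+V+Z+D+\|u\|^2 .
\]
Then $v=V+Z+\varphi$. By H\"older's inequality,
\begin{equation}\label{holder}
\text{any $k$ of the numbers $|A_a|$, $\|\ell_\iota x\|^2$ have sum at most }(k/T)^\theta V/\Gamma .
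\end{equation}

We will compare $x$ with a reference point. Let $\bar\tau_j$ be the projection of $\tau_j$ onto $[0,3T]$, and set
\[
\bar w:=\sum_j\bar\tau_je_{a(j,T)},\quad\tilde w:=\sum_j\bar\tau_j\hat w_{j,T},\quad
\bar z:=z-\sum_j(\tau_j-\bar\tau_j)\hat z_j,\quad\bar x:=(0,\bar w,\bar w,\bar z).
\]
Then $\bar w\ge0$ and $\|\bar w-\tilde w\|\le3KT\zeta\le3/T$. Every $\ell_\iota$ vanishes at $(0,\tilde w,\bar w,\bar z)$.

\begin{Lemma}\label{lemEst}
For every $x$,
\begin{gather}
\|\tau-\bar\tau\|^2+\sum_\iota\|\ell_\iota x\|^2+\|w-\bar w\|^2\le CT\En,\label{estA}\\
S:=\max_j(\|P_ju\|+1)^2\le C\sqrt{T\En}+C\En/\Gamma .\label{estB}
\end{gather}
\end{Lemma}

\begin{proof}
Distinguishing $d\ge2/T$ from $d<2/T$ shows that $d^2\le TW(d)+4/T^2$. Hence $\|\tau-\bar\tau\|^2\le TD+4K\le4T\En$. By \eqref{holder}, $\sum_\iota\|\ell_\iota x\|^2\le(4K)^\theta V\le2TV$. Expanding $w-\tilde w$ in the orthogonal decomposition of $\R^{KN}$ gives
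\[
\|w-\tilde w\|^2\le2\sum_\iota\|\ell_\iota x\|^2+2\|u\|^2+2\|\tau-\bar\tau\|^2 .
\]
This proves \eqref{estA}. Since $\|\bar w\|\le3T^2$, it also gives $\|w\|\le CT^{3/2}\sqrt\En$.

Fix $j$ and write $a_i=a(j,i)$. By \eqref{close}, \eqref{holder} and the Cauchy--Schwarz inequality,
\[
\sum_iw_{a_i}\le\sum_i\ell_{j,i}x+\sum_{i\ge2}\hat u_{j,i}^Tu+\tau_j+T\zeta\|w\|\le C\sqrt{T\En}.
\]
Therefore
\[
\sum_iu_{a_i}^2=\sum_i(A_{a_i}+w_{a_i}-s_{a_i})\le V/\Gamma+C\sqrt{T\En}+Z/T .
\]
The $T$ anchors in $\mathcal U_j$ contribute at most $V/\Gamma$ to $\|P_ju\|^2$. Hence
\[
\|P_ju\|^2\le2\sum_iu_{a_i}^2+2T\zeta^2\|u\|^2+V/\Gamma ,
\]
and \eqref{estB} follows for $T\ge\Gamma$.
\end{proof}

We next bound the constants of the problem.

\begin{Lemma}\label{lemConst}
The functions \eqref{inst}, with $f=0$, satisfy Assumption A with $L_1=C\Gamma T^\theta$ and $L_2=C/T$. If $\Gamma$ is large enough, then $v(0)-\inf v\le CMKT$.
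\end{Lemma}

\begin{proof}
The map $h$ is quadratic. By \eqref{bessel} and the triangle inequality, $\|D^2h[d,d']\|_p\le6\Gamma T^\theta\|d\|\|d'\|$. For $G$ it suffices to consider $\varphi$. Write $\varphi(x)=T^4+\|u\|^2+T^2\Xi(x/T)$. We show that the second derivative of $\Xi$ is bounded and Lipschitz continuous with absolute constants.

The terms containing $W$ and $\Theta$ are separable in orthonormal coordinates, and $M/T\le1$. So they have this property. Where $\chi_j=0$, all derivatives of $\chi_j$ vanish. Hence only one term of the last sum in $\varphi$ matters at any point. The argument of the outer $\Psi$ in $\chi_j$ is separable, so its second and third derivatives are bounded. Its gradient is bounded where $\chi_j>0$, since there
\[
\sum_{j'\ge j}\Psi'(t_{j'})^2\le2\sup|\Psi''|\sum_{j'\ge j}\Psi(t_{j'})\le C .
\]
The factor containing $\psi$ is bounded together with its first three derivatives. This gives the constants $L_1$ and $L_2$.

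Finally, $v(0)\le T^4$ and $v\ge T^4+\En-T-2S-3MKT$. By \eqref{estB}, $\En-2S\ge-CT$ when $\Gamma$ is large.
\end{proof}

The next lemma is the central one. No multiplier certifies stationarity before the last gate has moved.

\begin{Lemma}\label{lemNo}
If $\Gamma$ and $M$ are large enough, there is no $(\eta,T)$-stationary pair $(x,y)$ of $v$ with $\hat z_K^Tz=0$.
\end{Lemma}

\begin{proof}
Suppose that $(x,y)$ is such a pair. Write
\[
F(\cdot,0,y)=\pi\varphi+\sum_a\xi_aA_a+Q-(Y^u)^Tu-(Y^s)^Ts,\qquad Q:=\sum_\iota\xi_\iota\|\ell_\iota x\|^2 .
\]
Here $\pi=\tr Y$, the vectors $Y^u,Y^s\ge0$ collect diagonal entries of $T^2Y$, and $|\xi_a|,|\xi_\iota|\le\Gamma T^\theta$. The gap is
\[
\gamma(x,y)=(V-\mu^Th)+(1-\pi)\varphi+\big(Z+(Y^u)^Tu+(Y^s)^Ts\big)\le T,
\]
and its three terms are nonnegative. Using $\varphi\ge2T$ and $\sum_a\xi_aA_a\le V$, we obtain
\begin{equation}\label{fromgap}
\pi\ge\tfrac12,\qquad\mu^Th\ge V-T,\qquad Q\ge-T,\qquad-(Y^u)^Tu-(Y^s)^Ts\ge Z-T .
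\end{equation}
Let $g:=\nabla_xF(x,0,y)$, so that $\|g\|\le\eta$. Its $s_a$-component is $\xi_a-Y^s_a$, whence
\begin{equation}\label{sign}
\xi_a\ge-\eta\quad\text{for all }a.
\end{equation}
By \eqref{bessel} and \eqref{estA},
\begin{equation}\label{gradQ}
\|\nabla Q\|\le C\Gamma\sqrt T\sqrt{T\En}.
\end{equation}

\emph{Step 1: $\En\le CT$.} We evaluate $g^T(x-\bar x)$ term by term. The functions $\chi_{j'}$ and $\Theta(t_j)$ vary with $\tau_j$ only where $\tau_j=\bar\tau_j$. Since $W$ is convex and $0\le\psi'\le1$,
\[
\nabla\varphi^T(x-\bar x)\ge2\|u\|^2+D-4S .
\]
Next, $\nabla A_a^T(x-\bar x)=A_a+u_a^2$. Every $\ell_\iota$ vanishes at $(0,\tilde w,\bar w,\bar z)$, so for large $T$,
\[
\nabla Q^T(x-\bar x)\ge2Q-\|\nabla Q\|\,\|\bar w-\tilde w\|\ge2Q-\sqrt{T\En}.
\]
Also $(Y^s)^T\bar w\ge0$. Adding these estimates and using \eqref{fromgap}, \eqref{sign} and \eqref{estB} gives
\begin{align*}
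g^T(x-\bar x)&\ge(1-\eta)\|u\|^2+D/2+V+Z-3T-4S-\sqrt{T\En}\\
&\ge\En/2-C\sqrt{T\En}-C\En/\Gamma .
\end{align*}
In the other direction, $s_a=w_a+A_a-u_a^2$ and $p\le2$ imply $\|s-\bar w\|\le\|w-\bar w\|+V+\|u\|^2$. With \eqref{estA}, this gives
\[
g^T(x-\bar x)\le\eta\|x-\bar x\|\le\eta\En+C\sqrt{T\En}.
\]
For large $\Gamma$, the two bounds yield $\En/4\le C\sqrt{T\En}$. So $\En\le CT$, and $S\le CT\le T^2$.

\emph{Step 2: the forces in the links.} Put $J_{j,i}:=2\xi_{j,i}\ell_{j,i}x$, where $\xi_{j,i}$ is the coefficient of the link $\ell_{j,i}$ in $Q$, and put $J_{j,0}:=0$. By orthogonality,
\[
\hat w_{j,i}^T\nabla_wQ=J_{j,i},\qquad\hat u_{j,i}^T\nabla_uQ=-J_{j,i-1},\qquad\hat z_j^T\nabla_zQ=-J_{j,T}.
\]
By \eqref{gradQ} and Step 1, $\zeta\|\nabla Q\|\le\eta$. So replacing $\hat w_{j,i}$ or $\hat u_{j,i}$ by $e_{a(j,i)}$ changes the left sides by at most $\eta$. The $w_{a(j,i)}$-component and the $\hat z_j$-component of $g$ now give
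\begin{equation}\label{forces}
|J_{j,i}-\xi_{a(j,i)}|\le2\eta,\qquad\Big|\pi\frac{\partial\varphi}{\partial\tau_j}-J_{j,T}\Big|\le\eta .
\end{equation}

\emph{Step 3: exactly one chain is switched on.} By \eqref{sign} and \eqref{forces}, $\pi\,\partial\varphi/\partial\tau_j\ge-4\eta$ for $1\le j\le K$. If $t_j\in[1,2]$, then
\[
\partial\varphi/\partial\tau_j\le-M+CS/T\le-1
\]
for large $M$, which is a contradiction. So every $\Psi(t_j)$ is locally constant and equals $0$ or $1$.

From now on, let $j-1\ge0$ be the largest index with $\Psi(t_{j-1})=1$. Since $t_K=0$, we have $j\le K$. Then $t_j<1$. Near $x$, we have $\chi_j=1$ and all other $\chi_{j'}$ vanish. It follows that $\partial\varphi/\partial\tau_j\le0$, and \eqref{forces} gives
\begin{equation}\label{end}
J_{j,T}\le\eta .
\end{equation}

\emph{Step 4: the force passes through this chain.} Since $S\le T^2$, we have $\nabla_u\varphi=2u-4(P_ju+\hat u_{j,1})$. Let $a=a(j,i)$. By \eqref{close}, $\|P_je_a-e_a\|\le\zeta$. Hence $\partial\varphi/\partial u_a$ differs from $-2u_a-4\cdot1_{\{i=1\}}$ by at most $4\zeta(\|u\|+1)\le\eta$. As $Y_a^u\ge0$, the $u_a$-component of $g$ gives
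\begin{equation}\label{amplify}
2(\xi_a-\pi)u_a\ge J_{j,i-1}+4\pi\,1_{\{i=1\}}-3\eta .
\end{equation}
We show by induction on $i$ that the right side is at least $\frac14$ and that $J_{j,i}\ge\frac12-2\eta$. The first claim holds for $i=1$. Suppose it holds for some $i$. If $u_a\le0$, then $|u_a|\le Z/T^2\le C/T$, and the left side of \eqref{amplify} is at most $C\Gamma T^{-1/2}<\frac14$. So $u_a>0$, and therefore $\xi_a>\pi\ge\frac12$. By \eqref{forces}, $J_{j,i}\ge\frac12-2\eta$. This gives the first claim for $i+1$.

For $i=T$ we obtain $J_{j,T}\ge\frac12-2\eta$, which contradicts \eqref{end}.
\end{proof}

It remains to hide the last gate from the method.

\begin{Lemma}\label{lemHide}
For every deterministic method that makes fewer than $KT$ evaluations, the hidden data can be chosen so that its output satisfies $\hat z_K^Tz=0$.
\end{Lemma}

\begin{proof}
Treat the output as a query, repeated if necessary, so that there are exactly $KT$ queries $(x^k,y^k)$. We fix the hidden data gradually. We maintain a free subspace $\mathcal W\subseteq\R^{KN}$, initially the whole space, and a free subspace $\mathcal U$ of the current $\mathcal U_j$. To \emph{allocate} a subspace of a free subspace means to replace the free subspace by the orthogonal complement of that subspace within it. On receiving query $k=(j-1)T+i$, we perform the following steps before answering.
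\begin{enumerate}
\item If $i=1$, let $\mathcal U_j=\mathcal U$ consist of the vectors of $\R^{\mathcal A_j}$ orthogonal to $u^1,\dots,u^k$. If $i>1$, allocate as $\mathcal U_{j,i}$ the span of the projection of $u^k$ onto $\mathcal U$.
\item Allocate as $\mathcal W_k$ the span of the projection of $w^k$ onto $\mathcal W$. Now $\mathcal U\perp u^1,\dots,u^k$ and $\mathcal W\perp w^1,\dots,w^k$.
\item The codimensions of $\mathcal U$ in $\R^{\mathcal A_j}$ and of $\mathcal W$ in $\R^{KN}$ add up to at most $5KT$. By averaging, some $a\in\mathcal A_j$ satisfies
\[
{\rm dist}(e_a,\mathcal U)^2+{\rm dist}(e_a,\mathcal W)^2\le5KT/N\le\zeta^2/2 .
\]
Set $a(j,i)=a$. Let $\hat u_{j,i}$ and $\hat w_{j,i}$ be the normalized projections of $e_a$ onto $\mathcal U$ and $\mathcal W$, and allocate their spans. Then \eqref{close} holds.
\item If $i=T$, set $\mathcal U_{j,1}=\mathcal U$, and choose a unit vector $\hat z_j$ orthogonal to $z^1,\dots,z^k$ and $\hat z_1,\dots,\hat z_{j-1}$. If $k=KT$, also set $\mathcal W_0=\mathcal W$.
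\item For each $\ell_\iota$ that has just become determined, choose $b_\iota$ orthogonal to block $\iota$ of $\mu^1,\dots,\mu^k$. This is possible because $N>KT$.
\end{enumerate}
We answer the query by omitting all terms that are not yet determined, and by treating the undetermined gates as zero.

These answers agree with the completed problem. A map $\ell_\iota$ determined at query $k$ vanishes at $x^1,\dots,x^{k-1}$. So its block of $h$ has zero value and zero Jacobian at those points. By the choice of $b_\iota$, it also contributes nothing to the Lagrangian Hessians requested there.

Similarly, $t_j=0$ at the first $jT$ queries. At $t_j=0$, the functions $\Theta(t_j)$ and $W({\rm dist}(t_j,[0,3]))$ vanish with their first two derivatives, while $\Psi(t_j)$ and $\chi_{j+1}$ vanish in a neighborhood. So neither $\hat z_j$ nor the term containing $P_{j+1}$ affects these answers. Finally, $\hat z_K\perp z^{KT}$ by Step 4.
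\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLB}]
Let $1\le p\le2$. With $\Gamma$ and $M$ fixed, Lemma \ref{lemConst} gives an absolute constant $C_1\ge1$ such that $L_1\le C_1T^\theta$, $L_2\le C_1/T$ and $v(0)-\inf v\le C_1KT$. Set
\[
T:=\big\lceil(\delta/\e^2)^{1/(1+\theta)}\big\rceil,\quad
\alpha:=C_1T^\theta\e/\eta,\quad\beta:=\alpha\e/\eta,\quad K:=\Big\lfloor\frac1{C_1\beta T}\Big\rfloor .
\]
Then $T^{1+\theta}\ge1/\e$ and $10^4\delta\le\beta T\le CC_1\delta$. So for small $c_0$, the integer $T$ is as large as required, and $1\le K\le1/\e\le T^2$. All dimensions are polynomial in $1/\e$.

Replace $c(x)$ by $\beta c(x/\alpha)$. The new problem has
\[
L_1\le\frac{C_1T^\theta\beta}{\alpha^2}=1,\qquad
L_2\le\frac{C_1\beta}{T\alpha^3}=\frac1{T^{1+\theta}\alpha}\le\frac\e\alpha\le1,\qquad
v(0)-\inf v\le1,
\]
and $v\ge2\beta T>4\e$. Its $(\e,\delta)$-stationary pairs correspond to $(\eta,\delta/\beta)$-stationary pairs of \eqref{inst}, and $\delta/\beta\le T$. By Lemmas \ref{lemNo} and \ref{lemHide}, for suitable hidden data the method does not find one with fewer than $KT$ evaluations. Moreover,
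\[
KT\ge\frac1{2C_1\beta}=\frac{\eta^2}{2C_1^2\,\e^2T^\theta}>c_0\,(\e^2\delta^\theta)^{-1/(1+\theta)}.
\]

To obtain $l=0$, take the problem for $p=2$ and define $\tilde G:=\mathcal K(h,G)$, where
\[
\mathcal K(a,A):=\begin{pmatrix}0&a^T\\a&0\end{pmatrix}\otimes I_m+I_{l+1}\otimes A .
\]
We have $\lambda_1(\mathcal K(a,A))=\|a\|+\lambda_1(A)$ and $\|\mathcal K(a,A)\|_{\rm op}\le\|(a,A)\|$. Since $\lambda_1(G)>0$, the constraint $\tilde G\preceq0$ has the same violation $v$ and the same bounds on $L_1$ and $L_2$. An evaluation of $\tilde G$ with multiplier $\tilde Y$ can be computed from an evaluation of $(h,G)$ with multiplier $\mathcal K^*\tilde Y$.

If $\tilde Y\succeq0$ and $\tr\tilde Y\le1$, then $\langle\mathcal K^*\tilde Y,\cdot\rangle\le\omega$, so $\mathcal K^*\tilde Y\in\Y$. Thus stationary pairs transfer with the same tolerances. This proves the bound for $l=0$, and hence for all $p\ge2$.

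For the last statement, take $\delta=\e$. Case (a) of Definition \ref{defFJ} is excluded because $v>4\e$.
\end{proof}

The exponent $5/3$ is not caused by infeasibility or by the failure of a constraint qualification.

\begin{Theorem}\label{thmFeas}
For small $\e$, every deterministic method needs $\Omega(\e^{-5/3})$ evaluations to find an $\e$-FJ point of some problem with the following properties: $l=0$, $L_1=L_2=1$, the dimensions are polynomial in $1/\e$, the starting point is feasible with objective value within $1$ of the infimum, and Robinson's constraint qualification holds everywhere.
\end{Theorem}

\begin{proof}
Take $\tilde G$ from the preceding proof, with both tolerances equal to $8\e$. Consider the problem of minimizing $t$ subject to $\tilde G(x)-tI\preceq0$, started at $(0,\lambda_1(\tilde G(0)))$. Increasing $t$ verifies Robinson's constraint qualification. At an $\e$-FJ point, $|\rho-\tr Y|\le\e$ and $\rho+\tr Y\ge\frac12$, so $\tr Y\ge\frac18$. Moreover, $\|D\tilde G(x)^*Y\|\le\e$ and $\langle Y,\lambda_1(\tilde G(x))I-\tilde G(x)\rangle\le\e$. Hence $(x,Y/\tr Y)$ is $(8\e,8\e)$-stationary for $[\lambda_1(\tilde G)]_+$, and Theorem \ref{thmLB} applies.
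\end{proof}

Table \ref{tab} collects the results. On problems of dimensions polynomial in $1/\e$, our upper and lower bounds differ by a factor $O((p+\log(1/\e))^{1/3})$.

\begin{table}[h]
\centering
\caption{Optimal deterministic complexity}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Second derivatives & Measure of violation & Order & Reference\\
\midrule
Lagrangian Hessian & $p=1$, as in \cite{FC} & $\e^{-2}$ & Theorems \ref{thmFJ}, \ref{thmLB}\\
Lagrangian Hessian & $1<p<2$ & $\e^{-(3p-1)/(2p-1)}$ & Theorems \ref{thmFJ}, \ref{thmLB}\\
Lagrangian Hessian & $p\ge2$, or $l=0$ & $\e^{-5/3}$ & Theorems \ref{thmFJ}, \ref{thmLB}, \ref{thmFeas}\\
All Hessians & any $p$ & $\e^{-3/2}$ & \cite{CGT20,CDHS1}\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sect7}

We have determined the worst-case value of Lagrangian Hessians for finding infeasible stationary points and FJ points of NSDP. The optimal exponent is governed by the norm of the shift. It falls from $2$ for the $\ell_1$-norm to $5/3$ for the Euclidean norm and the largest eigenvalue, and one convex subproblem per iteration attains it.

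The lower bounds have two limitations. They concern deterministic methods, and a random query would reveal the links of our test problems, so the randomized complexity remains open. For $l=0$ they also use a nondiagonal matrix constraint. They do not decide whether $5/3$ is optimal for the maximum of $m$ scalar constraints when only logarithmic dependence on $m$ is allowed. We have not studied the local rate or the numerical performance of Algorithm \ref{alg}.

\end{document}
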